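# Unbiased Cross-Entropy Needs More Than Half Of The Negatives For Continuous, Symmetric, Responsive Output Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes are often trained by sampling $k$ of the $n$ negative classes. Lin, Liu, and Lin proved that no such estimator of the softmax function is unbiased when $k<n$. Their result leaves open a natural way out, which is to replace softmax by another map from logits to probabilities. We study all such maps that treat the classes symmetrically. We call a map responsive if its output is non-uniform on some input with only two distinct logit values. For every positive, continuous, symmetric, and responsive map, an unbiased estimator of the cross-entropy loss or of its gradient needs $k>n/2$, even with adaptive sampling. Without continuity, the loss still needs $k\ge(n+1)/4$, and a discontinuous example has an unbiased estimator with $k=\lceil n/2\rceil+1$. Estimating a class probability is much easier. We construct an analytic symmetric map that attains every positive distribution and has an unbiased probability estimator with $k=O(\sqrt n)$. This order is optimal among symmetric maps whose probabilities can approach one.

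## 1 Introduction

The last layer of a classifier turns logits $y=(y_1,\ldots,y_N)$ into probabilities. The usual choice is

$$p_i(y)=\frac{e^{y_i}}{\sum_{l=1}^N e^{y_l}}. \tag{1}$$

Let class 1 be the target and the other $n=N-1$ classes be the negatives. Training minimizes the cross-entropy $-\log p_1(y)$, which involves every logit. When $n$ is large, one computes only $k\ll n$ negative logits and hopes that the resulting stochastic gradient is correct on average.

Lin, Liu, and Lin [1] showed that this cannot be arranged for (1). If $k<n$, no function of the target logit and $k$ sampled negative logits has expectation $p_1(y)$ for every $y$. They deduced the same for differentiable estimators of the loss.

Their proof uses the formula (1), but a practitioner is free to change that formula. One would like to keep two of its features: the outputs sum to one, and the classes are treated symmetrically. If either feature is dropped, a single sample suffices, as we recall in Section 2. This leads to our question: *can a symmetric, normalized replacement for softmax be trained with unbiased sampled gradients of the cross-entropy?*

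The constant uniform output is a trivial solution, so some non-degeneracy is needed. We ask only that the layer be *responsive*, meaning that its output is non-uniform on some input with two distinct logit values. For symmetric layers we prove the following.

1. **The loss needs a linear number of samples.** For every positive, continuous, responsive layer, an unbiased estimator of the loss or its gradient needs $k>n/2$. Without continuity, the loss needs $k\ge (n+1)/4$. We assume no convexity, monotonicity, or particular formula.
2. **The bound $k=n$ of [1] does not extend to all layers.** For $n\ge2$, a discontinuous, positive, responsive layer has an unbiased loss estimator with $k=\lceil n/2\rceil+1$.
3. **It does extend to two large families.** These are the non-constant layers with a convex loss, and the monotone layers whose probabilities can approach one.
4. **Probabilities need only $\Theta(\sqrt n)$ samples.** An explicit analytic layer attains every positive distribution and has an unbiased estimator of $p_1$ with $O(\sqrt n)$ samples. No layer with $\sup p_1=1$ achieves a smaller order.

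For softmax, the gradient of the loss is expressed by the probabilities, so [1] treats the two estimation problems together. The first and fourth results show that they separate once the layer may be chosen.

Section 2 reviews earlier work, and Section 3 states our results. Section 4 proves the main theorem, and Section 5 concludes. The remaining proofs are in Appendices A–D. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n$, $N=n+1$ | Number of negative classes and of all classes |
| $k$ | Largest number of negative logits read, $1\le k\le n$ |
| $y\in\mathbb R^N$ | Logits, where $y_1$ belongs to the target |
| $p_i(y)$ | Probability given to class $i$ |
| $\lVert P\rVert$ | Largest absolute value of a coefficient of the polynomial $P$ |
| $\psi(h,x)$ | The entire function $(e^{hx}-1)/h$, with $\psi(0,x)=x$ |

## 2 Related Works

The relevant work falls into three groups.

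- **Keeping softmax and studying its estimators.** Sampled softmax [2] is biased, and better sampling distributions reduce the bias [3, 4]. A recent comparison of such approximations is [5]. The closest work to ours is [1], which rules out every estimator under a sampling distribution fixed before the logits are computed. We borrow from it the idea of testing an estimator on logits that take two values. Zhang [6] studies exact sampling with a random number of reads and known bounds on the weights, and observes that all items must sometimes be read. In these works the target distribution is given, whereas we also choose the layer.

- **Replacing softmax.** The spherical family [7] and sparsemax [8] are symmetric and normalized. Hierarchical softmax [9] gives up symmetry. Its loss is a sum along a path in a tree, so one random node on the path gives an unbiased estimate. The one-vs-each bound [10] gives up normalization. Its loss is a sum over negatives, so one random negative suffices. We know of no earlier lower bound that applies to general symmetric, normalized layers.

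- **Polynomial methods.** The link between unbiased estimation and polynomials goes back to Halmos [11]. We use the symmetrization of Minsky and Papert [12] and the sampling weights of Horvitz and Thompson [13]. Theorem 3.1(a) counts zeros by Rolle's theorem, as in the theory of fewnomials [14]. The $\sqrt n$ bounds adapt the Chebyshev–Markov arguments known for the OR function [15], and the polynomial in our construction is the one behind exact amplitude amplification [16].

## 3 Problem Definition and Main Result

An *output layer* is a map $p$ from $\mathbb R^N$ to the probability vectors on $N$ classes. We call it

- *symmetric* if permuting the logits permutes the probabilities in the same way;
- *positive* if $p_i(y)>0$ for all $i$ and $y$, so that the loss is finite;
- *responsive* if $p(y)$ is non-uniform for some $y$ with exactly two distinct entries.

A symmetric layer gives equal probabilities to equal logits. It is responsive as soon as, starting from equal logits, raising one of them can change the output.

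A *$k$-sample estimator* receives $y_1$ and a random seed independent of $y$, and reads at most $k$ negative logits. Each choice of a logit may depend on the seed and on the values already seen. The estimator is *unbiased* for a function $F$ if its output is integrable with mean $F(y)$ for every $y$. This model contains all the sampling schemes covered by [1].

An estimator of a gradient returns a vector. We require this vector to be zero at unread negatives, so that back-propagation touches only the classes that were read.

Our main result is the following.

**Theorem 3.1.** *Let $p$ be positive, symmetric, and responsive. Suppose that $\log p_1$ has an unbiased $k$-sample estimator, or that $p$ is differentiable and $\nabla\log p_1$ has one. Then*

*(a) $k\ge (n+1)/4$;*

*(b) $k>n/2$ if $p$ is continuous.*

Part (a) is within a factor of about two of the truth.

**Theorem 3.2.** *If $n/2+1\le k\le n$, there is a positive, symmetric, responsive layer for which $\log p_1$ has an unbiased $k$-sample estimator under uniform sampling. The layer is discontinuous.*

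This layer is piecewise constant and is not meant for training. It also shows that inputs with two given values cannot yield a bound beyond $\lceil n/2\rceil+1$.

Under a shape condition, the full conclusion of [1] holds. Call $p$ *monotone* if $p_i$ is non-increasing in $y_l$ whenever $l\ne i$.

**Theorem 3.3.** *Let $p$ be symmetric, and suppose that one of the following holds:*

*(i) $p$ is positive and non-constant, and $-\log p_1$ is convex;*

*(ii) $p$ is monotone and $\sup_y p_1(y)=1$.*

*If $k<n$, then $p_1$ has no unbiased $k$-sample estimator. The same holds for $\log p_1$ if $p$ is positive, and for $\nabla\log p_1$ if $p$ is positive and differentiable.*

Softmax satisfies both conditions, and sparsemax satisfies the second.

Without a shape condition, probabilities behave very differently from the loss. Let $d=\lceil\frac\pi2\sqrt N\rceil$, and let $T_d$ be the Chebyshev polynomial with $T_d(\cos\theta)=\cos d\theta$. Define

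$$x_i=\frac1{1+e^{-y_i}},\qquad s=\sum_{l=1}^N x_l,\qquad H(s)=\frac{1-T_d\big(1-s+s\cos\frac\pi d\big)}2,$$

$$p_i(y)=H(s)\,\frac{x_i}{s}+\big(1-H(s)\big)\frac1N. \tag{2}$$

**Theorem 3.4.**

*(a) If $p$ is symmetric and $p_1$ has an unbiased $k$-sample estimator, then $\sup_y p_1(y)\le 2(k+1)^2/N$. In particular, $\sup_y p_1(y)=1$ requires $k\ge\sqrt{N/2}-1$.*

*(b) The map (2) is a positive, symmetric, real-analytic layer that attains every positive distribution, and $y_i\ge y_l$ implies $p_i\ge p_l$. Under uniform sampling, $p_1$ has an unbiased estimator with $k=\min(d,n)$. The Brier loss $(1-p_1)^2+\sum_{l>1}p_l^2$ and its gradient have unbiased estimators with $k=\min(2d,n)$.*

The Brier loss is strictly proper. The linear lower bound of Theorem 3.1 is therefore a property of the logarithmic loss and does not hold for all proper losses.

## 4 Main Proof

We first turn estimators into polynomials, then outline the argument for Theorem 3.1, and finally give the details.

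### 4.1 Preliminaries

The following lemmas are proved in Appendix A.

**Lemma 4.1.** *Suppose that $F$ has an unbiased $k$-sample estimator. Fix $y\in\mathbb R^N$ and $a\in\mathbb R$. Replace $j$ uniformly chosen negative logits of $y$ by $a$. For $j=0,\ldots,n$, the resulting average of $F$ is a polynomial in $j$ of degree at most $k$.*

**Lemma 4.2.** *Let $p$ be positive and symmetric, and suppose that one of the estimators in Theorem 3.1 exists. For all $a,b\in\mathbb R$, there are unique real polynomials $A,B$ of degree at most $k$ with the following property. If $j$ logits are set to $a$ and the other $N-j$ to $b$, then each class in the first group has probability $e^{A(j)}/N$ and each class in the second has probability $e^{B(j)}/N$.*

The next lemma goes in the opposite direction and is used for our constructions.

**Lemma 4.3.** *Suppose that $F$ is a finite sum of functions, each depending on $y_1$ and at most $k$ negative logits. Then $F$ has an unbiased $k$-sample estimator under uniform sampling. If the summands are differentiable, so does $\nabla F$.*

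Since the probabilities sum to one, the polynomials in Lemma 4.2 satisfy

$$j\,e^{A(j)}+(N-j)\,e^{B(j)}=N,\qquad j=0,\ldots,N. \tag{3}$$

With $\Delta=A-B$, this is equivalent to

$$j\big(e^{\Delta(j)}-1\big)=N\big(e^{-B(j)}-1\big),\qquad j=0,\ldots,N. \tag{4}$$

The case $j=0$ gives $B(0)=0$. We call $A=B=0$ the *trivial solution*. It corresponds to the uniform output.

### 4.2 Sketch of Proof for Theorem 3.1

Unbiasedness makes the log-probabilities polynomial in $j$, while normalization is a linear condition on the probabilities themselves. These two requirements conflict.

1. If $N>4k$, Rolle's theorem shows that (3) has only the trivial solution. This gives part (a).
2. If $N\ge2k+1$, the trivial solution is isolated. Otherwise, we rescale a sequence of small solutions so that the points $0,\ldots,N$ merge. In the limit, the exponential of a non-constant polynomial of degree at most $k$ has $k$ consecutive zero Taylor coefficients, which is impossible.
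3. For a continuous layer, moving $a$ away from $b$ traces a path of solutions that starts at the trivial one. The path cannot leave an isolated point, which gives part (b).

### 4.3 Proof of Theorem 3.1

*Proof.* **Step 1: if $N>4k$, then (3) has only the trivial solution.**

Let $F(t)=te^{A(t)}+(N-t)e^{B(t)}-N$. It has $N+1$ distinct real zeros, so $F'$ has at least $N$. We have

$$F'=e^{B}\big(Pe^{\Delta}-Q\big),\qquad P=1+tA',\qquad Q=1-(N-t)B'.$$

The polynomials $P$ and $Q$ have degree at most $k$. They are nonzero because $P(0)=Q(N)=1$. Wherever $Q\neq0$,

$$\left(\frac{Pe^{\Delta}}{Q}\right)'=\frac{e^{\Delta}W}{Q^2},\qquad W=(P'+P\Delta')Q-PQ',$$

and $\deg W\le3k-1$.

Fix $N$ distinct zeros of $F'$. If $Q$ vanishes at one of them, then so does $P$, and hence so does $W$. At all the others, $Pe^\Delta/Q=1$. These others lie in the at most $k+1$ open intervals into which the real zeros of $Q$ cut the line. By Rolle's theorem, $W$ has a zero between any two consecutive ones in the same interval. Altogether, $W$ has at least $N-k-1\ge3k$ distinct zeros, so $W\equiv0$.

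It follows that $Pe^\Delta=cQ$ for a constant $c\ne0$, first on an interval and then everywhere by analyticity. The exponential of a non-constant polynomial is not a rational function, so $\Delta$ is constant. Now $Pe^\Delta-Q$ is a polynomial of degree at most $k$ with $N>k$ zeros. Hence $F'\equiv0$ and $F\equiv0$, that is,

$$Ne^{-B(t)}=N+t\,(e^\Delta-1)\qquad\text{for all }t.$$

This forces $B$ to be constant. Since $B(0)=0$, we get $B=0$ and $\Delta=0$.

By Lemma 4.2, if $N>4k$, the layer is uniform on every input with two values. This contradicts responsiveness and proves (a).

**Step 2: if $N\ge2k+1$, then the trivial solution of (3) is isolated.**

Suppose that there are nontrivial solutions $(A_r,B_r)$ whose coefficients tend to zero as $r\to\infty$. Put $\Delta_r=A_r-B_r$. If $B_r=0$, then (4) gives $\Delta_r(j)=0$ for $j=1,\ldots,N$, so $\Delta_r=0$ and the solution is trivial. Thus $B_r\neq0$, and $B_r$ is non-constant because $B_r(0)=0$.

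For all large $r$, we can therefore choose $L_r>1$ such that the rescaled polynomials

$$\tilde B_r(t)=B_r(L_rt),\qquad \tilde\Delta_r(t)=\Delta_r(L_rt)$$

satisfy

$$\max\big(\lVert\tilde B_r\rVert,\lVert\tilde\Delta_r\rVert\big)=1. \tag{5}$$

Indeed, this maximum is continuous in the scale, is below one at scale one, and tends to infinity with the scale. It is also at most $L_r^k\max(\lVert B_r\rVert,\lVert\Delta_r\rVert)$, so $L_r\to\infty$. By (4), the function

$$\Phi_r(t)=L_r\,t\big(e^{\tilde\Delta_r(t)}-1\big)-N\big(e^{-\tilde B_r(t)}-1\big) \tag{6}$$

vanishes at the $N+1$ points $0,1/L_r,\ldots,N/L_r$.

By Rolle's theorem, each of $\Phi_r,\Phi_r',\ldots,\Phi_r^{(N)}$ has a zero in $[0,N/L_r]$. Consequently, if scalar multiples of the $\Phi_r$ converge to a function $\Phi$ uniformly on $[0,1]$, together with all derivatives, then

$$\Phi(t)=O(t^{N+1})\qquad\text{as }t\to0. \tag{7}$$

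In both cases below, this convergence follows from the convergence of coefficients, because $\psi$ is entire. Let $\eta_r=\lVert\tilde\Delta_r\rVert\le1$. After passing to a subsequence, $L_r\eta_r$ either tends to infinity or is bounded.

*Case 1: $L_r\eta_r\to\infty$.* Along a further subsequence, $\eta_r\to\eta\in[0,1]$ and $\tilde\Delta_r/\eta_r\to D$, where $D$ is a real polynomial with $\deg D\le k$ and $\lVert D\rVert=1$. The second term of (6) stays bounded with its derivatives by (5). Hence

$$\frac{\Phi_r(t)}{L_r\eta_r}\to t\,\psi\big(\eta,D(t)\big).$$

For real $x$, the function $\psi(\eta,x)$ is $x$ times a positive analytic function. The limit therefore vanishes at zero to the same order as $tD(t)$. This order is at most $k+1\le N$, which contradicts (7).

*Case 2: $L_r\eta_r$ is bounded.* Then $\eta_r\to0$, so (5) gives $\lVert\tilde B_r\rVert=1$ for large $r$. Along a further subsequence, $\tilde B_r\to\tilde B$ and $L_r\tilde\Delta_r\to D$. Both limits have degree at most $k$. Moreover, $\tilde B$ is non-constant because $\lVert\tilde B\rVert=1$ and $\tilde B(0)=0$. Since

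$$L_r\big(e^{\tilde\Delta_r}-1\big)=\psi\big(1/L_r,\,L_r\tilde\Delta_r\big)\to D,$$

condition (7) becomes

$$tD(t)-N\big(e^{-\tilde B(t)}-1\big)=O(t^{N+1}).$$

Write $e^{-\tilde B(t)}=\sum_{m\ge0}c_mt^m$. Because $tD(t)$ has degree at most $k+1$, we obtain

$$c_{k+2}=c_{k+3}=\cdots=c_N=0. \tag{8}$$

These are $N-k-1\ge k$ consecutive coefficients.

Write $\tilde B(t)=\sum_{l=1}^kb_lt^l$. Comparing coefficients in $(e^{-\tilde B})'=-\tilde B'e^{-\tilde B}$ gives

$$m\,c_m=-\sum_{l=1}^k l\,b_l\,c_{m-l},\qquad m\ge k.$$

By (8) and induction, $c_m=0$ for every $m>N$. Thus $e^{-\tilde B}$ is a polynomial. It has no complex zeros, so it is constant. This contradicts the fact that $\tilde B$ is non-constant and completes Step 2.

**Step 3: continuity.**

Suppose that $p$ is continuous and $k\le n/2$, so that $N\ge2k+1$. Fix $b$, and let $(A_a,B_a)$ be the polynomials that Lemma 4.2 assigns to the pair $(a,b)$. They are obtained by interpolating finitely many log-probabilities, so their coefficients are continuous in $a$. Hence

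$$\{a\in\mathbb R: A_a=B_a=0\}$$

is closed. This set is open by Step 2, and it contains $b$ by symmetry. It is therefore all of $\mathbb R$. Since $b$ was arbitrary, $p$ is uniform on every input with two values. This contradicts responsiveness and proves (b). $\square$

## 5 Conclusions

The obstruction found in [1] for training is not specific to softmax. No positive, continuous, symmetric, responsive layer has an unbiased cross-entropy estimator that reads at most half of the negatives. For the probabilities themselves, the obstruction can be avoided: among symmetric layers with $\sup p_1=1$, the best sample size is $\Theta(\sqrt n)$.

Two limitations remain. First, for continuous layers we locate the least sample size for the loss only between $n/2$ and $n$, and we do not know whether any $k<n$ is possible. Second, our results concern exact unbiasedness with a fixed limit on the number of reads. The estimators in Theorem 3.4 can take negative values, and we prove no bound on their variance.

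## A Proof of Lemmas

Let $\mathcal P_k$ be the space of functions of $(z_2,\ldots,z_N)\in\{0,1\}^n$ given by polynomials of degree at most $k$. We use two facts.

First, the output of a decision tree of depth at most $k$ lies in $\mathcal P_k$. Indeed, the indicator of each leaf is a product of at most $k$ factors $z_l$ or $1-z_l$. Since $\mathcal P_k$ is a finite-dimensional linear space, the expected output of a random such tree also lies in $\mathcal P_k$, provided that it exists at every input.

Second, the average of a function in $\mathcal P_k$ over the inputs with $j$ ones is a polynomial in $j$ of degree at most $k$. Indeed, a product of $m$ distinct variables has average $\binom jm/\binom nm$.

### A.1 Proof of Lemma 4.1

*Proof.* Let $z_l=1$ indicate that $y_l$ is replaced by $a$. For a fixed seed, reading a negative logit can be simulated by reading one bit $z_l$. The estimator is thus a decision tree of depth at most $k$, and the two facts give the claim. $\square$

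### A.2 Proof of Lemma 4.2

*Proof.* The case $a=b$ is immediate, so let $a\ne b$. Fix $z_1\in\{0,1\}$, and for $z\in\{0,1\}^N$ put

$$w_z(\lambda)=(b,\ldots,b)+\lambda(a-b)z.$$

We claim that $\log p_1(w_z(1))$, as a function of $z_2,\ldots,z_N$, lies in $\mathcal P_k$. For a loss estimator, this follows from the first fact.

For a gradient estimator with output $\hat g$, fix $\lambda\in(0,1)$ and run it on $w_z(\lambda)$. Then

$$\frac{d}{d\lambda}\log p_1(w_z(\lambda))=\mathbb E\Big[(a-b)\sum_{l=1}^Nz_l\hat g_l\Big].$$

Only the target and the negatives that were read contribute to the sum. For a fixed seed, the sum is therefore computed by a decision tree of depth at most $k$. Hence the derivative lies in $\mathcal P_k$.

Apply the mean value theorem to each linear functional that vanishes on $\mathcal P_k$. It shows that $\log p_1(w_z(1))-\log p_1(w_z(0))$ lies in $\mathcal P_k$. The second term does not depend on $z$, which proves the claim.

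By symmetry, $\log p_1(w_z(1))$ depends only on $z_1$ and the number $j$ of ones in $z$. The second fact gives $A$ on $j=1,\ldots,N$ when $z_1=1$, and $B$ on $j=0,\ldots,N-1$ when $z_1=0$. Each is determined by its $N>k$ values. $\square$

### A.3 Proof of Lemma 4.3

*Proof.* Write $F=\sum_SF_S$, where $F_S$ depends on $y_1$ and on a set $S$ of at most $k$ negatives. Draw a uniformly random set $K$ of $k$ negatives and return

$$\sum_{S\subseteq K}\frac{F_S(y)}{\Pr(S\subseteq K)}.$$

Its mean is $F(y)$. The expectation is a finite sum, so the gradient of this expression has mean $\nabla F(y)$. That gradient is zero at negatives outside $K$. $\square$

## B Proof of Theorem 3.2

*Proof.* Here $2k\ge N+1$. We construct a nontrivial solution of (4) by reversing the rescaling of Section 4.3.

Let $D$ be a polynomial of degree at most $k$, and let

$$\tilde B(t)=t^k+\beta(t),\qquad \beta(t)=\sum_{l=2}^{N-k}\beta_lt^l.$$

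Note that $N-k<k$. Together, $D$ and $\beta$ have $(k+1)+(N-k-1)=N$ coefficients. For a real parameter $h$, define

$$\Psi(t)=t\,\psi\big(h,D(t)\big)-N\big(e^{-\tilde B(t)}-1\big).$$

We always have $\Psi(0)=0$. Consider the $N$ divided differences of $\Psi$ at the nodes $0,h,\ldots,mh$, for $m=1,\ldots,N$. The $m$-th one is an integral of $\Psi^{(m)}$ over a fixed simplex, by the Hermite–Genocchi formula. It is therefore smooth in $(h,D,\beta)$, and at $h=0$ it equals the coefficient of $t^m$ in $\Psi$.

At $h=0$, $\beta=0$, and $D=-Nt^{k-1}$, all $N$ quantities vanish, because $\Psi=O(t^{2k})$ and $2k>N$. Modulo $t^{N+1}$, the derivative of $\Psi$ with respect to $(D,\beta)$ at this point is

$$(\dot D,\dot\beta)\ \mapsto\ t\dot D+N\dot\beta-Nt^k\dot\beta.$$

The coefficients of $t^{k+2},\ldots,t^N$ determine $\dot\beta$. Those of $t,\ldots,t^{k+1}$ then determine $\dot D$. The derivative is thus invertible.

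By the implicit function theorem, for every small $h>0$ there are $D$ and $\beta$ that make all the divided differences vanish. Then $\Psi(jh)=0$ for $j=0,\ldots,N$. This is (4) with

$$B(j)=\tilde B(jh),\qquad \Delta(j)=hD(jh).$$

Set $A=B+\Delta$. Let $J$ be the number of positive logits of $y$, and define

$$p_i(y)=\begin{cases}e^{A(J)}/N&\text{if }y_i>0,\\ e^{B(J)}/N&\text{if }y_i\le0.\end{cases}$$

By (3), this is a positive, symmetric layer. The polynomial $B$ has degree exactly $k\le n$ and $B(0)=0$. Hence $B(j)\neq0$ for some $1\le j\le n$, and the layer is responsive.

Finally, for fixed $y_1$, the function $\log p_1$ is a polynomial of degree at most $k$ in the indicators $\mathbf 1[y_l>0]$ of the negatives. Lemma 4.3 gives the estimator. $\square$

## C Proof of Theorem 3.3

*Proof.* Let $M_j(a,b)$ be the total probability of the first group when $j$ logits are set to $a$ and the others to $b$. We first find a sequence of pairs $(a,b)$ along which

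$$M_j(a,b)\to1\qquad\text{for every }j=1,\ldots,n. \tag{9}$$

*Condition (i).* By symmetry, every $f_i=-\log p_i$ is convex. We first check that these functions are differentiable. Their one-sided directional derivatives satisfy

$$f_i'(y;v)+f_i'(y;-v)\ge0.$$

Differentiating $\sum_ip_i=1$ gives $\sum_ip_i(y)f_i'(y;\pm v)=0$ for both signs. Each of the inequalities is therefore an equality. A finite convex function with two-sided directional derivatives is differentiable.

By symmetry and normalization, there is a $\gamma$ such that, at $y=0$,

$$\frac{\partial p_i}{\partial y_i}=\gamma,\qquad\frac{\partial p_i}{\partial y_l}=-\frac\gamma n\quad(l\ne i).$$

If $\gamma=0$, then the origin minimizes every $f_i$. This gives $p_i\le1/N$ everywhere, so $p$ is constant. Hence $\gamma\neq0$, and

$$\frac{\partial M_j}{\partial a}(0,0)=\frac{\gamma\,j(N-j)}n$$

has the sign of $\gamma$ for every $1\le j\le n$.

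The quantity $1-M_j(a,0)$ is $N-j$ times the probability of one class in the second group. Its logarithm is therefore concave in $a$, and its derivative at zero has the sign of $-\gamma$. Thus $1-M_j(a,0)\to0$ as $\gamma a\to+\infty$, which gives (9).

*Condition (ii).* By normalization, $p_1$ is non-decreasing in $y_1$. Take $y$ with $p_1(y)\ge1-\varepsilon$, and let $a$ and $b$ be its largest and smallest entries. Monotonicity gives $M_1(a,b)\ge1-\varepsilon$. Raising further logits from $b$ to $a$ cannot increase the probabilities of the classes that stay at $b$. Hence $M_j(a,b)\ge1-\varepsilon$ for every $j$, which gives (9).

Now consider the input in which the target and $j-1$ negatives are set to $a$ and the rest to $b$. Along our sequence, $p_1\to1/j$ for every $j=1,\ldots,N$. The case $j=N$ holds by symmetry.

If one of the estimators existed with $k<n$, then Lemma 4.1 or Lemma 4.2 would make $p_1$ or $\log p_1$ a polynomial in $j$ of degree less than $n$. Its $n$-th finite difference on $1,\ldots,N$ would be zero. In the limit, the same would hold for $1/j$ or $-\log j$. However, the $n$-th difference of either function equals its $n$-th derivative at some point of $(1,N)$, and that derivative never vanishes. $\square$

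## D Proof of Theorem 3.4

We use the following result of Nisan and Szegedy [15], who credit Ehlich–Zeller and Rivlin–Cheney. If a real polynomial $G$ satisfies $0\le G(j)\le1$ for $j=0,\ldots,N$, and $|G'(t)|\ge\rho>0$ for some $t\in[0,N]$, then

$$(\deg G)^2\ge\frac{\rho N}{1+\rho}. \tag{10}$$

*Proof of (a).* Fix $y$ with $\rho=p_1(y)>0$. Apply Lemma 4.1 to $F=p_1$ with $a=y_1$, and call the resulting polynomial $\alpha$.

After $j$ replacements, at least $j+1$ classes have the logit $y_1$. They all have the same probability, so

$$0\le\alpha(j)\le\frac1{j+1},\qquad j=0,\ldots,n.$$

Let $G(t)=t\,\alpha(t-1)$. It has degree at most $k+1$ and takes values in $[0,1]$ at $0,\ldots,N$. Also $G(0)=0$ and $G(1)=\rho$, so $G'(t)=\rho$ for some $t\in(0,1)$. By (10),

$$(k+1)^2\ge\frac{\rho N}{1+\rho}\ge\frac{\rho N}2.\qquad\square$$

*Proof of (b).* We have $0<s<N$ and

$$1-\cos\frac\pi d\le\frac{\pi^2}{2d^2}\le\frac2N.$$

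The argument of $T_d$ in the definition of $H$ thus lies in $[-1,1]$, so $0\le H(s)\le1$. Hence (2) is a convex combination of two positive distributions. It is symmetric and real-analytic, and it preserves the order of the logits.

Next, $H(1)=(1-\cos\pi)/2=1$. Given a positive distribution $q$, choose the logits so that $x_i=q_i$. Then $s=1$ and $p(y)=q$.

Finally, $H(0)=0$, so $R(s)=H(s)/s$ is a polynomial of degree $d-1$. We can rewrite (2) as

$$p_i=\frac1N+R(s)\Big(x_i-\frac sN\Big).$$

Thus every $p_i$ is a polynomial of total degree at most $d$ in $x_1,\ldots,x_N$, and the Brier loss is one of total degree at most $2d$. Each monomial involves at most $\min(d,n)$ negatives in the first case and at most $\min(2d,n)$ in the second. Lemma 4.3 gives the required estimators. $\square$
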